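# Dominance-Preserving Embeddings of Zero-Inflated Lorenz Curves Have at Most One Unconstrained Mode of Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinates that map Lorenz curves (LCs) onto a whole vector space guarantee that every principal component reconstruction is again an LC. This paper asks how much of that guarantee survives when averaging must respect Lorenz dominance. The curves considered are the smooth zero-inflated LCs of Aletti and Bongiorno. An embedding is any bijection of this class onto an algebraically open convex set, with no continuity assumed. It is shown that, if averages respect common upper and lower bounds in the Lorenz order, then the range contains no affine plane, so that at most one direction can be followed at all amplitudes. If averages are moreover monotone, such a direction generates a projective flow of the Lorenz triangle, described by one exponent $\rho$. The exponents that occur are exactly those with $1/2\le\rho\le2$, and an explicit embedding is given for each. The one with $\rho=1$ averages the perspective transforms of the curves geometrically.

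**Keywords.** Lorenz dominance, Hilbert embedding, perspective transformation, modes of variation, order isomorphism

## 1 Introduction

Let $\Psi$ be a one-to-one map from a family of Lorenz curves (LCs) into a Hilbert space. Functional principal component analysis (FPCA) describes a random curve $L$ through the curves
$$\Psi^{-1}(\mu),\qquad \Psi^{-1}\big(\mu\pm k\sqrt{\alpha_j}\,\nu_j\big),\quad k>0, \tag{1}$$
where $\mu$ is the mean of $\Psi(L)$ and $(\alpha_j,\nu_j)$ are the eigenelements of its covariance operator. Two requirements on $\Psi$ are natural. The first is that the curves (1) exist. The second is that averaging agree with Lorenz dominance: if every country is more unequal than a benchmark, so should be the mean country, and likewise for "less unequal".

The first requirement motivates the transformations of Petersen and Müller (2016) and Hron et al. (2016) for densities, and that of Bongiorno and Goia (2019) for LCs. An alternative is to keep a convex range and constrain the analysis (Bigot et al., 2017). The starting point here is Aletti and Bongiorno (2026), hereafter AB. They observe that only part of the factor plane of a naive FPCA consists of LCs. They then remove this defect for zero-inflated curves by means of a perspective transformation, which leads to a bijection $\psi$ onto $\mathbb R\times C([0,1])$.

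The second requirement is close to the independence axioms of Aaberge (2001), who fixes an averaging rule for LCs and looks for compatible rankings. Similarly, Zobel and Munk (2026) fix the Wasserstein mean and determine shape classes that it preserves. In the present paper the order is fixed and the averaging rule is the unknown.

The aim is to determine how far the two requirements can be reconciled on the class of AB, among all bijections onto algebraically open convex sets. Three answers are obtained.

* The map $\psi$ violates the second requirement. Two curves with Gini index near one can have a mean with Gini index near zero (Proposition 1).
* Under the second requirement the range contains no plane (Proposition 2). The defect of the naive factor plane is therefore unavoidable.
* The range can contain a line. For monotone averages, the possible lines are the orbits of an explicit family of projective flows, with exponent in $[1/2,2]$ (Proposition 6).

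Two earlier results are closest to the last statement. Artstein-Avidan, Florentin and Milman (2012) prove that order isomorphisms of convex functions on a convex set come from fractional linear maps. Proposition 4 adapts their method to the present class and serves as a tool. Figalli, Kim and McCann (2011) characterize, by non-negative cross-curvature, the classes of generalized convex functions that are stable under *pointwise* averaging; see also Léger, Todeschi and Vialard (2024). The sufficiency of $1/2\le\rho\le2$ is a one-dimensional computation of that kind. Its necessity goes further, because no pointwise form of the average is assumed.

Section 2 fixes the setting, Section 3 treats factor planes and modes of variation, and Section 4 classifies the lines. Auxiliary facts are gathered in Appendix A.1 and the proofs in Appendix A.2.

## 2 Preliminaries on LCs and Their Averages

Let $\mathcal Lor$ be the class of continuous $L:[0,1]\to[0,1]$ with $L(1)=1$ such that, for some zero mass $\pi\in(0,1)$, $L$ vanishes on $[0,\pi]$ and is $C^2$ on $[\pi,1]$, with $L'>0$ and $L''>0$ there. This is the class of AB, with the continuity of $L''$ made explicit. The perspective
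$$\varphi(p,L)=\Big(\frac{L}{1-p+L},\ \frac{p-L}{1-p+L}\Big)$$
sends the graph of $L$ over $[\pi,1]$ to the graph of a function $\ell$. By Propositions 2 and 4 of AB, $L\mapsto\ell$ is a bijection from $\mathcal Lor$ onto
$$\mathcal K=\{\ell\in C^2([0,1]):\ \ell''<0,\ \ell(0)>0=\ell(1)\},$$
with $\ell(0)=\pi/(1-\pi)$, and $\psi(L)=(\ln\ell(0),\ln(-\ell''))$ is a bijection onto $\mathbb R\times C([0,1])$. In what follows $L$ and $\ell$ are identified.

Write $L_0\preceq L_1$ if $L_1$ is at least as unequal as $L_0$, that is, $L_1\le L_0$. Since $\varphi$ maps the region between $L$ and the diagonal onto the region under $\ell$, this is equivalent to $\ell_0\le\ell_1$.

**Definition 1.** An *embedding* is a bijection $\Psi$ from $\mathcal Lor$ onto a convex subset $\mathcal C$ of a real vector space $\mathbb E$, such that $\mathcal C$ is algebraically open: for $\xi\in\mathcal C$ and $u\in\mathbb E$, one has $\xi+su\in\mathcal C$ for small $|s|$. Its averages are
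$$M_s(L_0,L_1)=\Psi^{-1}\big((1-s)\Psi(L_0)+s\Psi(L_1)\big),\qquad s\in[0,1].$$
The embedding is called *internal* or *monotone* if it satisfies, respectively, the following condition for all curves and all $s$.

**(A-1)** Every common lower (upper) bound of $L_0$ and $L_1$ in $(\mathcal Lor,\preceq)$ is a lower (upper) bound of $M_s(L_0,L_1)$.

**(A-2)** $L_0\preceq L_0'$ implies $M_s(L_0,L_1)\preceq M_s(L_0',L_1)$.

Applying (A-2) twice gives (A-1). In FPCA, $\mathbb E$ is a subspace, not necessarily closed, of the Hilbert space in use. Openness then means that small perturbations within $\mathbb E$ are valid. Both $\psi$ and $L\mapsto\ell$ are embeddings, and the latter is monotone. The symbol $\ell_\xi$ denotes the curve with coordinate $\xi$, and $\preceq$ is carried over to $\mathcal C$.

A vector $v$ is *free* if $\zeta+\mathbb Rv\subset\mathcal C$ for some $\zeta$. The same then holds at every $\xi\in\mathcal C$. Indeed, openness gives $\xi=(1-\varepsilon)\xi'+\varepsilon\zeta$ with $\xi'\in\mathcal C$, so that $\xi+tv=(1-\varepsilon)\xi'+\varepsilon(\zeta+tv/\varepsilon)$. Hence the free vectors form a linear subspace, and a mode of variation in (1) exists for all $k$ exactly when its direction is free.

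## 3 Modes of Variation under Lorenz Dominance

This section first examines $\psi$ and then shows that its behaviour reflects a general obstruction.

### 3.1 Limitations of the bijection $\psi$

**Proposition 1.** *The embedding $\psi$ is not internal. Moreover, for each $\varepsilon>0$ there are two curves in $\mathcal Lor$, with the same zero mass and Gini index above $1-\varepsilon$, whose $\psi$-midpoint has Gini index below $\varepsilon$.*

The reason is that $\psi$ averages curvatures geometrically. Two curves that bend in different places have a mean that hardly bends at all.

### 3.2 The factor plane

**Proposition 2.** *The range of an internal embedding contains no affine plane. Equivalently, its free vectors form a space of dimension at most one.*

Thus, whatever the sample and the inner product, every factor plane of an internal embedding has points that represent no curve of $\mathcal Lor$. In applications only a few amplitudes, such as $k=1,2,3$, are inspected. Asking for validity at a single amplitude, for all populations, already leads to the conflict.

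**Proposition 3.** *Fix $k>0$ and let $\Psi$ be any one-to-one map from $\mathcal Lor$ into a Hilbert space. Suppose that, for every random LC taking two values, the points $\mu$ and $\mu\pm k\sqrt{\alpha_1}\nu_1$ belong to the range of $\Psi$. Then the averages of $\Psi$ violate (A-1).*

## 4 About the Free Direction

The one direction allowed by Proposition 2 is identified in three stages: the symmetries of the order are found, coordinates adapted to them are built, and the admissible flows are selected.

### 4.1 The symmetries $\Theta_{a,b}$

For $U,V\ge0$ not both zero, let $\widehat\ell(U,V)=(U+V)\,\ell\big(V/(U+V)\big)$. For $a,b>0$ set
$$\Theta_{a,b}\,\ell(x)=\widehat\ell\big(a(1-x),\,bx\big).$$
With $d=a(1-x)+bx$, one has $(\Theta_{a,b}\ell)''(x)=a^2b^2d^{-3}\ell''(bx/d)$. These maps therefore form a group of order-preserving bijections of $\mathcal K$.

**Proposition 4.** *Let $\Theta$ be a bijection of $\mathcal Lor$ such that $L_0\preceq L_1$ if and only if $\Theta L_0\preceq\Theta L_1$. Then $\Theta=\Theta_{a,b}$ for a unique pair $a,b>0$.*

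The *flow of exponent $\rho$* is $\Phi^\rho_t=\Theta_{e^t,e^{\rho t}}$, $t\in\mathbb R$. It multiplies the odds of a zero by $e^t$. In the Lorenz triangle it moves $(p,L)$ to the point $(p_t,L_t)$ given by
$$(1-p_t:\ L_t:\ p_t-L_t)=\big(e^{-t}(1-p):\ e^{-\rho t}L:\ p-L\big).$$

### 4.2 The bijections $\chi_\rho$

For $\rho\ge0$, define the function $\chi_\rho(L)$ parametrically by
$$\chi_\rho(L)(y)=\lambda(x):=\ln\frac{\ell(x)}{1-x},\qquad \frac{y}{1-y}=\frac{x}{1-x}\,e^{(\rho-1)\lambda(x)}, \tag{2}$$
extended by continuity to $[0,1]$. Its value at $0$ is the scalar component of $\psi$. Let
$$\mathbb V=\{f\in C^1([0,1])\cap C^2([0,1)):\ (1-y)f''(y)\to0\text{ as }y\uparrow1\}\subset L^2_{[0,1]}.$$

**Proposition 5.** *For every $\rho\ge0$, $\chi_\rho$ is a bijection from $\mathcal Lor$ onto an algebraically open subset $\mathcal C_\rho$ of $\mathbb V$, and*
$$L_0\preceq L_1\iff\chi_\rho(L_0)\le\chi_\rho(L_1),\qquad \chi_\rho(\Phi_t^\rho L)=\chi_\rho(L)+t.$$
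*If $1/2\le\rho\le2$, then $\mathcal C_\rho$ is convex. In that case $\chi_\rho$ is a monotone embedding whose free vectors are the constants.*

The bound of Proposition 2 is therefore attained. For $\rho=1$ the average is $\ell_0^{1-s}\ell_1^{s}$ and the free mode is $e^t\ell$. This mode moves each point of the LC along its line through $(1,0)$, the centre of the perspective of AB.

### 4.3 The admissible exponents

**Proposition 6.** *Let $\Psi$ be a monotone embedding with a free vector $v\neq0$. After multiplying $v$ by a non-zero constant, there is $\rho\in[1/2,2]$ such that*
$$\Psi^{-1}\big(\Psi(L)+tv\big)=\Phi_t^\rho L\qquad\text{for all }L\in\mathcal Lor,\ t\in\mathbb R.$$
*Conversely, every $\rho\in[1/2,2]$ occurs, with $\Psi=\chi_\rho$.*

The key to necessity is an arc length that can be recovered from the order and the flow alone, and whose square must be midpoint concave in the coordinates $\Psi$. For $\rho=1$ it is the classical centro-affine length $\int_0^1\sqrt{-\ell''/\ell}\,dx$.

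**Remark 1.** The free direction need not be an eigenfunction for a given population. With $\chi_\rho$, $1/2\le\rho\le2$, it can be split off by taking $\int_0^1\chi_\rho(L)\,dy$ as a first score and applying FPCA to the remainder. This score is strictly increasing in the Lorenz order and can be varied without constraint.

## A Appendix

### A.1 Useful properties of the perspective curves

Let $\overline{\mathcal K}$ be the set of continuous concave functions $h$ on $[0,1]$ with $h(0)>0$ and $0\le h\le C(1-x)$ for some $C$. Let $[h]$ be the compact convex region between the horizontal axis and the graph of $h$. The set $\overline{\mathcal K}$ is a lattice: the meet is the minimum, and the join $h_0\vee h_1$ corresponds to the convex hull of $[h_0]\cup[h_1]$.

**(P1)** *Each $h\in\overline{\mathcal K}$ is the pointwise supremum of the members of $\mathcal K$ below it, and the pointwise infimum of those above it.*

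The ratio $R=h/(1-x)$ is positive, non-decreasing and bounded, so it extends continuously to $[0,1]$. The Bernstein polynomials $B_nh$ are concave, and
$$\frac{B_nh(x)}{1-x}=\sum_{i<n}\binom{n-1}{i}x^i(1-x)^{n-1-i}R(i/n)\to R(x)$$
uniformly. It suffices to multiply $B_nh+x(1-x)/n\in\mathcal K$ by suitable constants tending to one.

**(P2)** *If $\Psi$ is internal and $\xi$ lies on the segment $[\xi_0,\xi_1]$, then $\min(\ell_{\xi_0},\ell_{\xi_1})\le\ell_\xi\le\ell_{\xi_0}\vee\ell_{\xi_1}$.*

This follows from (A-1) and (P1). In particular, $\ell_\xi(0)$ lies between $\ell_{\xi_0}(0)$ and $\ell_{\xi_1}(0)$, and an affine function lying above both curves lies above $\ell_\xi$.

**(P3)** *A continuous function $R$ on $[0,1]$ belongs to $\mathbb V$ if and only if $h=(1-x)R$ belongs to $C^2([0,1])$.*

One has $h''=(1-x)R''-2R'$, which gives one implication. For the other, $R(x)=-\int_0^1h'(x+t(1-x))\,dt$ is $C^1$ with $R'(1)=-h''(1)/2$. By the chain rule, $\mathbb V$ is stable under smooth functions of $(x,R(x))$. It is also stable under composition with, and inversion of, bijections of $[0,1]$ that belong to $\mathbb V$ and have positive derivative.

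**(P4)** *For $\ell\in\mathcal K$, let $\lambda$ be as in (2) and $r=x(1-x)\lambda'$. Then $\lambda\in\mathbb V$, $\lambda'>0$ on $[0,1]$, and $0<r<1$ on $(0,1)$. At $x=V/(U+V)$,*
$$U\partial_U\widehat\ell=(1-r)\widehat\ell,\qquad V\partial_V\widehat\ell=r\,\widehat\ell.$$

The two identities are obtained by differentiation. The rest follows from (P3), strict concavity and
$$\lambda'=\frac{\ell+(1-x)\ell'}{(1-x)\ell},\qquad \lambda'(1)=\frac{\ell''(1)}{2\ell'(1)},\qquad 1-r=\frac{(1-x)(\ell-x\ell')}{\ell}.$$
In particular, $\widehat\ell$ is strictly increasing in each variable on the open quadrant.

**(P5)** *For $\ell^\delta(x)=(1-x)(\delta+x)\in\mathcal K$, $\delta>0$, one has $r=x(1-x)/(\delta+x)$.* This function increases to a maximum and then decreases to $0$. The maximum tends to $1$ as $\delta\downarrow0$.

### A.2 Proofs

**Proof of Proposition 1.** Let $\psi(L_\pm)=\big(-c,\ -c\pm8c(x-\tfrac12)\big)$ with $c>0$. Every $\ell\in\mathcal K$ satisfies
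$$\ell(x)=\ell(0)(1-x)-\int_0^1\min(x,t)\,(1-\max(x,t))\,\ell''(t)\,dt.$$
Since $-\ell_+''\ge e^c$ on $[3/4,1]$ and $-\ell_-''\ge e^c$ on $[0,1/4]$, it follows that $\ell_\pm(1/2)\ge e^c/64$. The midpoint is $\ell=e^{-c}(1-x)(1+x/2)\le e^{-c}$, which contradicts (P2) for large $c$.

The function $p-L$ is concave and equals $\ell/(1+\ell)$ at corresponding points. Hence the Gini index $2\int_0^1(p-L)\,dp$ lies between $\max\ell/(1+\max\ell)$ and twice this number. It is thus at least $1-64e^{-c}$ for $L_\pm$ and at most $2e^{-c}$ for the midpoint. ∎

The next lemma prepares Propositions 2 and 6. It ends with the counting argument used by Debreu (1954) for the lexicographic order.

**Lemma 7.** *For an internal embedding, $\inf\ell_\xi(0)=0$ along every line contained in $\mathcal C$.*

*Proof.* Suppose that $\ell(0)\ge a>0$ on $\zeta+\mathbb Rv$, with $v\ne0$. By concavity, all curves of this line lie above $h(x)=a(1-x)$. Choose $\xi\in\mathcal C$ with $\ell_\xi<h$ on $[0,1)$. By openness, and because $v$ is free, there is $\varepsilon>0$ such that
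$$\xi_{s,t}=(1-s)\xi+s\zeta+tv\in\mathcal C\qquad\text{for }-\varepsilon<s\le0,\ t\in\mathbb R.$$
Let $\ell_{s,t}$ be the corresponding curve. For $s<s'\le0$ and arbitrary $t,t'$, the point $\xi_{s',t'}$ is a convex combination of $\xi_{s,t}$ and a point of $\zeta+\mathbb Rv$. By (P2),
$$\ell_{s',t'}\ge\min(\ell_{s,t},h).$$
The choice $s'=t'=0$ shows that $\ell_{s,t}<h$ on $[0,1)$ whenever $s<0$. Consequently $\ell_{s,t}\le\ell_{s',t'}$ for all $s<s'<0$ and all $t,t'$. The open intervals
$$\Big(\int_0^1\min(\ell_{s,0},\ell_{s,1})\,dx,\ \int_0^1\max(\ell_{s,0},\ell_{s,1})\,dx\Big),\qquad -\varepsilon<s<0,$$
are then pairwise disjoint. They are non-empty, because $\ell_{s,0}\neq\ell_{s,1}$. There are uncountably many of them, which is impossible. ∎

**Proof of Proposition 2.** Let $\Pi\subset\mathcal C$ be a plane and $\zeta\in\Pi$. The set $\{\xi\in\Pi:\ell_\xi(0)<\ell_\zeta(0)\}$ is convex by (P2) and omits $\zeta$, so it lies in a closed half-plane of $\Pi$. On any line in the complementary open half-plane, $\ell(0)\ge\ell_\zeta(0)>0$. This contradicts Lemma 7. ∎

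**Proof of Proposition 3.** The hypothesis on $\mu$ makes the range convex. Give probabilities $1-s$ and $s$ to two of its points $\xi_0,\xi_1$. The first mode consists of the points
$$\xi_0+\big(s\pm k\sqrt{s(1-s)}\big)(\xi_1-\xi_0).$$
For a fixed small $s$, the lower coefficient is negative. Every segment in the range can thus be prolonged by a fixed fraction of its length. By iteration the range is an affine subspace, and a translate of $\Psi$ is an embedding.

Suppose that (A-1) holds. Subtract from one $\ell\in\mathcal K$, separately, three small smooth bumps with disjoint supports in $(0,1)$. Each resulting curve is somewhere strictly below the other two, so by (P2) their coordinates are not collinear. The range then contains a plane, contrary to Proposition 2. ∎

**Proof of Proposition 4.** Following Artstein-Avidan, Florentin and Milman (2012), a point map is extracted from extremal elements. These become available after completing $\mathcal K$.

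FIRST STEP (completion). For $h\in\overline{\mathcal K}$ put $\Theta h=\inf\{\Theta\ell:\ell\in\mathcal K,\ \ell\ge h\}$. This function is concave and upper semicontinuous, hence continuous. It lies between two members of $\mathcal K$, so it belongs to $\overline{\mathcal K}$. By (P1), a curve $\ell\in\mathcal K$ satisfies $\ell\le h$ if and only if $\Theta\ell\le\Theta h$. The same applies to $\Theta^{-1}$. By (P1) again, the two extensions are mutually inverse order automorphisms of $\overline{\mathcal K}$.

SECOND STEP (point map). Let $S=[0,1)\times(0,\infty)$ and $g\in\overline{\mathcal K}$. For $z\in S\setminus[g]$, let $g\vee z\in\overline{\mathcal K}$ correspond to the convex hull of $[g]$ and $z$. Call $h\ge g$, $h\ne g$, *irreducible over $g$* if $h=h_1\vee h_2$ with $h_1,h_2\ge g$ forces $h\in\{h_1,h_2\}$.

The irreducible elements are exactly the functions $g\vee z$. Indeed, $z$ is the only extreme point of $[g\vee z]$ outside $[g]$, and it must belong to $[h_1]$ or $[h_2]$. Conversely, suppose that $[h]$ has two extreme points outside $[g]$. Cut $[h]$ by a vertical line between them, and take the convex hull of each piece with $[g]$. This gives a proper decomposition of $h$.

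There is therefore a bijection $\theta_g:S\setminus[g]\to S\setminus[\Theta g]$ with $\Theta(g\vee z)=\Theta g\vee\theta_g(z)$. For $g'\ge g$, joining both sides with $\Theta g'$ shows that $\theta_{g'}$ is a restriction of $\theta_g$. These maps combine into a bijection $\theta$ of $S$ such that
$$z\in[h]\iff\theta(z)\in[\Theta h],\qquad h\in\overline{\mathcal K}. \tag{3}$$
To check (3), choose $g\le h$ with $z\notin[g]$ and note that $z\in[h]$ means $g\vee z\le h$.

THIRD STEP (linearity). The projective coordinates $(U,V)=\big((1-z_1)/z_2,\ z_1/z_2\big)$ identify $S$ with $(0,\infty)\times[0,\infty)$, and $[\ell]\cap S$ with $\{\widehat\ell\ge1\}$. The intersection of all regions $[h]$ containing $z$ and $z'$ is the convex hull of $z,z'$ and $[0,1]\times\{0\}$. In the new coordinates its trace on $S$ is $[z,z']+[0,\infty)^2$.

By (3), $\theta$ respects this operation. Taking $z=z'$ shows that $\theta$ is an automorphism of the coordinatewise order. Taking minimal elements shows that it maps segments of negative slope onto segments.

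Two points share a coordinate exactly when they are comparable and the order interval between them is a chain. The maximal sets of points that pairwise share a coordinate are the horizontal and the vertical lines, and only the vertical ones have a least element. Hence $\theta(U,V)=(A(U),B(V))$ with increasing bijections $A,B$. Preservation of segments gives, for $U,s,t>0$ and $V\ge2t$,
$$\frac{A(U+2s)-A(U+s)}{A(U+s)-A(U)}=\frac{B(V-2t)-B(V-t)}{B(V-t)-B(V)}.$$
Both sides equal a constant $\gamma>0$. Comparing the steps $s$ and $2s$ gives $\gamma^2=\gamma$. Thus $A$ and $B$ are monotone solutions of Jensen's equation, and so they are affine. Being onto, they have the form $A(U)=U/a$, $B(V)=V/b$. By (3), $\Theta=\Theta_{a,b}$.

Finally, $a$ is determined by $\Theta\ell(0)=a\ell(0)$, and then $b$ is determined by the strict monotonicity in (P4). ∎

**Proof of Proposition 5.** Put $\omega=\ln\frac{x}{1-x}$ and $w=\ln\frac{y}{1-y}$. By (P4), $dw/d\omega=1-r+\rho r>0$. The ratios $y/x$ and $(1-y)/(1-x)$ extend to positive continuous functions on $[0,1]$. Hence $x\mapsto y$ is a bijection of $[0,1]$ in $\mathbb V$ with positive derivative, and $f=\chi_\rho(L)\in\mathbb V$ by (P3).

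Write $\tau(w)=f(y)$. Definition (2) says that
$$\widehat\ell\big(e^{-\tau(w)},\,e^{w-\rho\tau(w)}\big)=1. \tag{4}$$
The function $t\mapsto\widehat\ell(e^{-t},e^{w-\rho t})$ is strictly decreasing. In the coordinates $(w,t)$, the region under $\ell$ is therefore $\{t\le\tau(w)\}$. This proves the order equivalence, injectivity and the identity for $\Phi^\rho_t$.

To describe the range, set $q=\tau'=y(1-y)f'$ and $I=(0,1/\rho)$, where $1/0=\infty$. Define
$$F(q)=q(1-\rho q)\big(1+(1-\rho)q\big),\qquad \kappa=F(\tau')-\tau''.$$
Expanding gives $\kappa=y^2(1-y)N(f)$, where
$$N(f)=2f'-(1-y)f''+(1-y)f'^2\,\big[1-2\rho-\rho(1-\rho)q\big]\in C([0,1]).$$
Let $D=d\omega/dw=1+(1-\rho)q$. Then $r=q/D$, $r(1-r)=F(q)/D^3$ and $dr/d\omega=\tau''/D^3$, so that
$$\kappa=D^3\Big(r(1-r)-\frac{dr}{d\omega}\Big)=-D^3x^2(1-x)e^{-\lambda}\,\ell''(x). \tag{5}$$
Hence $N(f)$ equals $-\ell''(x)$ times a positive continuous function on $[0,1]$. It follows that
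$$\mathcal C_\rho=\{f\in\mathbb V:\ f'>0,\ \rho q<1,\ N(f)>0\text{ on }[0,1]\}. \tag{6}$$
Indeed, these conditions are necessary by (P4), (5) and $q=r/(1-r+\rho r)$. Conversely, they give $D>0$, so that $\omega=w+(1-\rho)\tau$ defines a bijection $y\mapsto x$ in $\mathbb V$ with positive derivative. Then $\ell=(1-x)e^{f(y(x))}$ belongs to $\mathcal K$ by (P3) and (5).

The set (6) is algebraically open by compactness of $[0,1]$. The function $F''$ is affine, and
$$F''(0)=2(1-2\rho),\qquad F''(1/\rho)=2(\rho-2)\quad(\rho>0).$$
Therefore
$$F\text{ is concave on }I\iff 1/2\le\rho\le2. \tag{7}$$
In that case $f\mapsto N(f)(y)$ is concave on the convex set $\{f'>0,\ \rho q<1\}$ for $0<y<1$, and by continuity for $y=0,1$. So $\mathcal C_\rho$ is convex, and (A-2) follows from the order equivalence. The constants are free, and Proposition 2 excludes any other free vector. ∎

**Proof of Proposition 6.** The converse part is contained in Proposition 5. The direct part takes four steps.

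FIRST STEP (the flow). Let $P=\{s(\xi'-\xi):s\ge0,\ \xi\preceq\xi'\}$. For $\zeta,\zeta'\in\mathcal C$,
$$\zeta\preceq\zeta'\iff\zeta'-\zeta\in P. \tag{8}$$
To see this, let $\zeta'-\zeta=s(\xi'-\xi)$ with $\xi\preceq\xi'$, and put $\varepsilon=s/n$. For large $n$, openness places $\zeta$ and $\zeta'$, and hence their segment, in the convex set $(1-\varepsilon)\mathcal C+\varepsilon\xi$. By (A-2), adding $\varepsilon(\xi'-\xi)$ to a point of this set moves it up in the order. Doing so $n$ times proves (8). By (8) and transitivity, $P$ is closed under addition.

Translation by $tv$ is thus an order automorphism. By Proposition 4 it equals $\Theta_{a(t),b(t)}$, where $\ln a$ and $\ln b$ are additive. By (P2), $\ln a$ is bounded on $[0,1]$, hence linear, and by Lemma 7 it is not zero. Rescale $v$ so that $a(t)=e^t$. For large $t$,
$$\ell_{\xi+tv}\ge e^t\ell_\xi(0)(1-x)\ge\ell_\xi,$$
so $v\in P$.

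If $\ln b$ were not linear, its graph would be dense in the plane, and there would be $t_n\downarrow0$ with $b(t_n)\to0$. Then $\ell_{\xi+t_nv}(1/2)\to\ell_\xi(0)/2<\ell_\xi(1/2)$, contradicting $v\in P$. Hence $b(t)=e^{\rho t}$. Differentiating $\Phi_t^\rho\ell\ge\ell$ at $t=0^+$ gives $1-r+\rho r\ge0$ for every curve, so $\rho\ge0$ by (P5).

From now on, $f_\xi=\chi_\rho(\Psi^{-1}\xi)$, and $\tau_\xi,\kappa_\xi,F,I$ are as in the previous proof. Thus $f_{\xi+tv}=f_\xi+t$. For $\xi\in[\xi_0,\xi_1]$, (P2) has the following consequences.

* **(a)** $f_\xi\ge\min(f_{\xi_0},f_{\xi_1})$ on $[0,1]$.
* **(b)** $f_\xi\le\max(f_{\xi_0},f_{\xi_1})$ at $y=0,1$, because $e^{f(0)}=\ell(0)$ and $e^{f(1)}=\sup\ell/(1-x)$.
* **(c)** If $\tau_{\xi_0}$ and $\tau_{\xi_1}$ have the same value and slope at $w$, then $\tau_\xi(w)$ has that value too. Indeed, $\ell_{\xi_0}$ and $\ell_{\xi_1}$ then share a point and the tangent line there.

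SECOND STEP (matching the points of two curves). Fix $u\in P$, $\xi\in\mathcal C$ and $y\in[0,1]$. The non-decreasing function $s\mapsto f_{\xi+su}(y)$ is *either constant or strictly increasing* on its interval of definition.

To prove this, suppose that it takes the same value $c$ at $s_1<s_2$. If it had a value $c+t>c$ at some $s>s_2$, then an average of $\xi+s_1u$ and $\xi+su-tv$ would have the form $\xi+s_2u-t'v$ with $t'>0$. This contradicts (a).

Suppose instead that its value is below $c$ at some $s<s_1$. For each $t>0$, an average of $\xi+su+tv$ and $\xi+s_2u$ has the form $\xi+s_1u+t'v$ with $t'>0$. If $y\in\{0,1\}$, this contradicts (b) for small $t$. If $y$ is interior, $\ell_{\xi+s_1u}$ and $\ell_{\xi+s_2u}$ touch at a point $z$, with common tangent $H$. The curve $\ell_{\xi+su}$ lies below them and misses $z$, so it is strictly below $H$ on $[0,1]$. The same holds for $\ell_{\xi+su+tv}$ when $t$ is small. By (P2) the average lies below $H$. However, it passes strictly above $z$, which is a contradiction.

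For $u\in P$, let $Z_\xi(u)$ be the closed set of those $y$ for which the function is constant. These sets have three properties.

1. *$Z_\xi(u+u')=Z_\xi(u)\cap Z_\xi(u')$.* For small $s>0$, the point $\xi+s(u+u')$ dominates $\xi+su$ and $\xi+su'$, which gives one inclusion. It is also the midpoint of $\xi+2su$ and $\xi+2su'$. Both of these curves touch that of $\xi$ on the intersection, so (b) and (c) give the other inclusion.
2. *$Z_\xi(u)$ is empty if and only if $u-tv\in P$ for some $t>0$.* This follows from compactness and (8). The condition does not involve $\xi$.
3. *The complements of the sets $Z_\xi(u)$ form a base of the topology of $[0,1]$.* Indeed, a small multiple of any non-negative smooth bump can be added to $f_\xi$ within $\mathcal C_\rho$.

The zero-set argument of Gelfand and Kolmogorov (1939) now applies. Given $\xi,\xi'$ and $y$, the sets $Z_{\xi'}(u)$ with $y\in Z_\xi(u)$ have the finite intersection property by 1 and 2. Let $y'$ be a common point. Reversing the roles of $\xi$ and $\xi'$ produces from $y'$ a point $y''$ that lies in every $Z_\xi(u)$ containing $y$. By 3, $y''=y$. So $y\in Z_\xi(u)$ if and only if $y'\in Z_{\xi'}(u)$. By 3 and symmetry, $y\mapsto y'$ is a homeomorphism $\eta$ of $[0,1]$ with
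$$\eta\big(Z_\xi(u)\big)=Z_{\xi'}(u),\qquad u\in P. \tag{9}$$
On the interior, $\eta$ and the sets $Z_\xi(u)$ will be read in the variable $w\in\mathbb R$.

THIRD STEP (a concave squared length). Define
$$\Lambda(\xi)=\int_{\mathbb R}\sqrt{\kappa_\xi}\,dw=\int_0^1\sqrt{N(f_\xi)/(1-y)}\,dy<\infty.$$
The claim is that, for $m=(\xi_0+\xi_1)/2$,
$$\Lambda(m)^2\ge\tfrac12\big(\Lambda(\xi_0)^2+\Lambda(\xi_1)^2\big). \tag{10}$$

For $w\ne w'$, call $\zeta\in\mathcal C$ a *step of height $A$ over $\xi$ from $w$ to $w'$* if $d=\tau_\zeta-\tau_\xi$ satisfies
$$0\le d\le A,\qquad d(w)=0,\qquad d(w')=A.$$
Let $A_\xi(w,w')$ be the supremum of the possible heights. As $\Delta=|w'-w|\to0$, uniformly for $w$ in compact sets,
$$2A_\xi(w,w')=\big(\kappa_\xi(w)+o(1)\big)\Delta^2. \tag{11}$$

For the upper bound, note that $d'$ vanishes at both $w$ and $w'$. Moreover $\tau_\zeta'>0$ and $\tau_\zeta''<F(\tau_\zeta')$. Comparison from the left endpoint bounds $\tau_\zeta'$ between the two points, uniformly in $\zeta$, when $\Delta$ is small. On that interval $d''\le C$, and hence $|d'|\le C\Delta$. Consequently
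$$d''<\kappa_\xi+F(\tau_\xi'+d')-F(\tau_\xi')=\kappa_\xi(w)+o(1),$$
and Taylor's formula at $w$ gives the bound.

For the lower bound, fix $\varepsilon\in(0,1)$. Take a smooth non-decreasing $\sigma$ equal to $0$ on $(-\infty,0]$ and to $(1-\varepsilon)/2$ on $[1,\infty)$, with $\sigma''\le1-\varepsilon/2$. By (6), the function
$$d(\cdot)=\kappa_\xi(w)\,\Delta^2\,\sigma\Big(\frac{\cdot-w}{w'-w}\Big)$$
defines a step for small $\Delta$. This proves (11).

Let $\eta_j$ be the homeomorphism (9) from $m$ to $\xi_j$, for $j=0,1$. Let $\xi_j+u_j$ be a step of height $A_j$ over $\xi_j$ from $\eta_jw$ to $\eta_jw'$. By (8) and the dichotomy of the second step, this is equivalent to
$$u_j,\ A_jv-u_j\in P,\qquad \eta_jw\in Z_{\xi_j}(u_j),\qquad \eta_jw'\in Z_{\xi_j}(A_jv-u_j).$$
Put $u=(u_0+u_1)/2$ and $A=(A_0+A_1)/2$. By (9) and property 1, $w\in Z_m(u)$ and $w'\in Z_m(Av-u)$. Since $\mathcal C$ is convex, $m+u\in\mathcal C$. This point is therefore a step of height $A$ over $m$, and so
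$$A_m(w,w')\ge\tfrac12\big(A_{\xi_0}(\eta_0w,\eta_0w')+A_{\xi_1}(\eta_1w,\eta_1w')\big).$$

Take square roots, sum over the cells of a partition of a compact interval $J$, and apply the triangle inequality in $\mathbb R^2$. Each $\eta_j$ is monotone and uniformly continuous on $J$. As the mesh tends to zero, (11) gives
$$\Big(\int_J\sqrt{\kappa_m}\Big)^2\ge\frac12\sum_{j=0,1}\Big(\int_{\eta_jJ}\sqrt{\kappa_{\xi_j}}\Big)^2.$$
Letting $J\uparrow\mathbb R$ proves (10).

FOURTH STEP (test curves). First, $\sqrt F$ is concave on $I$ for every $\rho\ge0$. Indeed, the three affine factors of $F$ are positive on $I$, and their logarithmic derivatives $c_1,c_2,c_3$ satisfy $c_1c_2\le0$. Hence
$$4\,\frac{(\sqrt F)''}{\sqrt F}=(c_1+c_2+c_3)^2-2(c_1^2+c_2^2+c_3^2)\le4c_1c_2\le0.$$

Fix $q_0<q_1$ in $I$. By (P5) and $q=r/(1-r+\rho r)$, some curve has a function $\tau_*$ whose slope decreases, on an interval $[w_a,w_b]$, from above $q_1$ to below $q_0$. For $T>2$ and $j=0,1$, define $\tau_j\in C^2(\mathbb R)$ by
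$$\tau_j(w)=\tau_*(w+w_a)\ \ (w\le0),\qquad \tau_j'=q_j\ \text{ on }[1,T-1],\qquad \tau_j'(w)=\tau_*'(w-T+w_b)\ \ (w\ge T).$$
On the two remaining unit intervals, join the slopes by non-increasing pieces whose shapes do not depend on $T$.

By (4), horizontal and vertical translates of $\tau_*$ come from the symmetries $\Theta_{a,b}$, so the conditions (6) hold on both tails. They also hold on $[0,T]$, where $\tau_j'\in I$ and $\tau_j''\le0$. Hence $\tau_j=\tau_{\xi_j}$ for some $\xi_j\in\mathcal C$. As $T\to\infty$,
$$\Lambda(\xi_j)=T\sqrt{F(q_j)}+O(1).$$

The difference $\tau_1-\tau_0$ vanishes for $w\le0$ and equals a constant $c=(q_1-q_0)T+O(1)$ for $w\ge T$. Apply (c) to the pair $\xi_0,\xi_1$ and to the pair $\xi_0+cv,\xi_1$. This gives $\tau_m=\tau_0$ for $w\le0$ and $\tau_m=\tau_0+c/2$ for $w\ge T$. Thus the tails contribute a constant to $\Lambda(m)$, and the mean of $q=\tau_m'$ over $[0,T]$ is $(q_0+q_1)/2+O(1/T)$. On $[0,T]$,
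$$\sqrt{\kappa_m}=\sqrt{F(q)-q'}\le\sqrt{F(q)}-\frac{q'}{2\sqrt{F(q)}}.$$
The integral of the last term depends only on $q(0)$ and $q(T)$, which are fixed. By Jensen's inequality,
$$\Lambda(m)\le T\sqrt{F\big(\tfrac{q_0+q_1}{2}\big)}+O(1).$$
Dividing (10) by $T^2$ and letting $T\to\infty$ yields
$$F\Big(\frac{q_0+q_1}{2}\Big)\ge\frac{F(q_0)+F(q_1)}{2}.$$
So $F$ is concave on $I$, and (7) gives $1/2\le\rho\le2$. ∎

## References

Aaberge, R. (2001). Axiomatic characterization of the Gini coefficient and Lorenz curve orderings. *J. Econom. Theory* 101, 115–132.

Aletti, G. and Bongiorno, E. G. (2026). Principal component analysis for zero-inflated probability measures via Lorenz curves. arXiv:2610.19874.

Artstein-Avidan, S., Florentin, D. and Milman, V. (2012). Order isomorphisms on convex functions in windows. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2050. arXiv:1510.03632.

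Bigot, J., Gouet, R., Klein, T. and López, A. (2017). Geodesic PCA in the Wasserstein space by convex PCA. *Ann. Inst. Henri Poincaré Probab. Stat.* 53, 1–26.

Bongiorno, E. G. and Goia, A. (2019). Describing the concentration of income populations by functional principal component analysis on Lorenz curves. *J. Multivariate Anal.* 170, 10–24.

Debreu, G. (1954). Representation of a preference ordering by a numerical function. In *Decision Processes*, Wiley, 159–165.

Figalli, A., Kim, Y.-H. and McCann, R. J. (2011). When is multidimensional screening a convex program? *J. Econom. Theory* 146, 454–478.

Gelfand, I. and Kolmogorov, A. (1939). On rings of continuous functions on topological spaces. *Dokl. Akad. Nauk SSSR* 22, 11–15.

Hron, K., Menafoglio, A., Templ, M., Hrůzová, K. and Filzmoser, P. (2016). Simplicial principal component analysis for density functions in Bayes spaces. *Comput. Statist. Data Anal.* 94, 330–350.

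Léger, F., Todeschi, G. and Vialard, F.-X. (2024). Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures. arXiv:2409.18112.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* 44, 183–218.

Zobel, M. and Munk, A. (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.
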